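# The Price of Singular Solutions in Complex $l_p$ Norm Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For real data and $0<p\le 1$, the minimum of $\|\mathbf S\|_p^p$ under $I$ linear constraints is reached at a singular solution, that is, one with at most $I$ nonzero entries. This is false for complex data, but the search is often restricted to singular solutions all the same. We show that the worst-case loss is a factor $I^{\Theta(p^2)}$, with absolute constants in the exponent, as soon as $I$ exceeds a fixed power of $2/p$. The loss is therefore unbounded for every $p\in(0,1]$. If $s$ further nonzero entries are allowed, the same holds with $I$ replaced by $(I+1)/(s+1)$. The upper bound is achieved by a rounding algorithm that takes polynomial time for fixed $p$. The lower bound comes from complex Vandermonde systems built on the harmonic measure of a nested family of discs.

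## 1 Introduction

Underdetermined source separation aims to estimate $J$ sources from $I<J$ observed channels. In each time-frequency bin, the source coefficients $\mathbf S\in\mathbb C^J$ and the mixture coefficients $\mathbf X\in\mathbb C^I$ are linked by a mixing matrix $\mathbf A\in\mathbb C^{I\times J}$. A generalized Gaussian prior with shape parameter $0<p\le1$ leads to the problem [1]

$$\min_{\mathbf S\in\mathbb C^J}\ \|\mathbf S\|_p^p=\sum_{j=1}^J|S_j|^p\quad\text{subject to}\quad \mathbf{AS}=\mathbf X. \tag{1}$$

We call $\|\mathbf S\|_p^p$ the cost of $\mathbf S$. We call a solution of $\mathbf{AS}=\mathbf X$ *singular* if it has at most $I$ nonzero entries.

With real data, some minimizer of (1) is singular, so it is enough to invert square submatrices of $\mathbf A$. For $p=1$ this is Carathéodory's theorem, or the fundamental theorem of linear programming. With complex data the property is lost [2,3]. Winter *et al.* [2] proposed to search among the singular solutions nevertheless. Vincent [1] studied this search for $J=I+1$ and conjectured that it is exact when $p$ is below a critical value depending on $J$. He left the case $J>I+1$ open.

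This raises the question of how much the restriction can cost. For $J=I+1$ and $p=1$, it amounts to comparing the best star centered at a data point of the plane with the best star centered anywhere, and the loss is a small constant [4,5]. In general, the best upper bound that we know of follows from volume sampling [6,7]. In least squares regression with $r$ parameters, an exact fit of some $r$ observations loses at most a factor $r+1$. The proof carries over to complex data, and reweighting and Jensen's inequality then bound the loss in (1) by $(I+1)^{p/2}$. We know of no earlier example in which the loss is unbounded.

In this paper, we show that the loss grows polynomially with $I$ and that its exponent has the order $p^2$. Thus Carathéodory's theorem has no complex analog even up to a constant factor, and the exponent $p/2$ has the wrong order for small $p$.

Section 2 states the result. Section 3 proves the upper bound by means of a rounding algorithm, and Section 4 proves the lower bound. We conclude in Section 5.

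## 2 Worst-case loss of the singular solutions

We assume that $\mathbf A$ has full row rank and that $\mathbf X\ne0$. Let $\|\mathbf S\|_0$ be the number of nonzero entries of $\mathbf S$. For an integer $s\ge0$, we define

$$\rho_p(I,s)=\sup_{J,\mathbf A,\mathbf X}\ \frac{\min\{\|\mathbf S\|_p^p:\ \mathbf{AS}=\mathbf X,\ \|\mathbf S\|_0\le I+s\}}{\min\{\|\mathbf S\|_p^p:\ \mathbf{AS}=\mathbf X\}}. \tag{2}$$

The singular solutions correspond to $s=0$.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following properties. Let $0<p\le1$, $I\ge1$, $0\le s\le I$ and $R=(I+1)/(s+1)$.*

*(a) We have $\rho_p(I,s)\le R^{Cp^2}$. Moreover, any solution of $\mathbf{AS}=\mathbf X$ can be turned into a solution with at most $I+s$ nonzero entries while multiplying its cost by at most $R^{Cp^2}$. For fixed $p$, this takes a number of arithmetic operations, comparisons and evaluations of powers that is polynomial in $J$.*

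*(b) If $R\ge(2/p)^C$, then $\rho_p(I,s)\ge R^{cp^2}$. For $s=0$, the ratio in (2) is at least $R^{cp^2}$ on a nonempty open set of pairs $(\mathbf A,\mathbf X)$ with $J\le2I$. This set contains a pair in which $\mathbf A$ is a Vandermonde matrix with rescaled columns.*

For fixed $p$, it follows that $I+o(I)$ nonzero entries cannot guarantee a bounded loss, whereas $(1+\varepsilon)I$ entries can. In terms of the norm $\|\mathbf S\|_p$ itself, the singular solutions lose a factor $I^{\Theta(p)}$ for large $I$, whereas volume sampling gives $\sqrt{I+1}$ for every $p$.

The constants are not optimized, and (a) improves on the exponent $p/2$ only for small $p$. For $p=1$, Example 1 below gives the explicit lower bound $(I/4)^{0.135}$.

## 3 Rounding to a singular solution

### 3.1 Choice of a search direction

Let $\mathbf S$ be a solution with support $T$, and let $\mathbf A_j$ be the columns of $\mathbf A$. We put $a_j=|S_j|^p/\|\mathbf S\|_p^p$ and

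$$W=\Big\{w\in\mathbb C^T:\ \sum_{j\in T}w_jS_j\mathbf A_j=0\Big\}.$$

We call $r=\dim W$ the *nullity* of $\mathbf S$. It satisfies $|T|=r+\operatorname{rank}\mathbf A_T\le r+I$.

For $w\in W$ and $u\in\mathbb C$, the vector $\mathbf S(u)$ with entries $S_j(1-uw_j)$ is another solution. Its cost is $(1+F(u))\|\mathbf S\|_p^p$, where

$$F(u)=\sum_{j\in T}a_j\big(|1-uw_j|^p-1\big). \tag{3}$$

The nullity of $\mathbf S(u)$ is at most $r$. It is at most $r-1$ at the *singular points* $u=1/w_j$, $w_j\ne0$.

**Lemma 1.** *If $r\ge1$, there is $w\in W$ with $\max_j|w_j|=1$ and $\sum_ja_j|w_j|^2\le1/r$.*

*Proof.* Let $w^1,\dots,w^r$ be an orthonormal basis of $W$ for the inner product with weights $a_j$, and let $H_{ij}=\sum_lw^l_i\overline{w^l_j}$. Then $\sum_ja_jH_{jj}=r$, so the largest diagonal entry $H_{jj}$ is at least $r$. Take $w_i=H_{ij}/H_{jj}$. The Cauchy–Schwarz inequality gives $|w_i|\le1=w_j$, and $\sum_ia_i|w_i|^2=1/H_{jj}$. □

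### 3.2 Singular points on a complex line

We use two classical facts.

- *Beurling's projection theorem* [8]. Let a path join the circles $|u|=1$ and $|u|=2$. Brownian motion started at $0$ hits it before leaving $|u|<2$ with probability at least $\frac2\pi\arcsin\frac13>\frac15$.
- *Prawitz's theorem* [9]. If $\psi$ is univalent in the unit disc with $\psi(0)=0$ and $\psi'(0)=1$, the means of $|\psi|^{1/4}$ over circles centered at $0$ are bounded by an absolute constant.

**Lemma 2.** *Let $\max_j|w_j|=1$ and $\sigma^2=\sum_ja_j|w_j|^2$. If $F\ge-\eta$ on $|u|\le2$, with $\eta\ge0$, then*

$$\min_{j:\,w_j\ne0}F(1/w_j)\le C_1(p^2\sigma^2+\eta), \tag{4}$$

*where $C_1$ is an absolute constant.*

*Proof.* Let $m$ be the minimum in (4). We may assume that $m>0$. Let $\Omega$ be the connected component of $\{|u|<2,\ F(u)<m/2\}$ that contains $0$. It contains no singular point. Since $F$ is continuous and subharmonic, $\Omega$ is simply connected by the maximum principle. Let $\omega$ be its harmonic measure at $0$.

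Some singular point has modulus one. By the maximum principle, the component of $\{F>m/2\}$ that contains it is unbounded. Hence a path outside $\Omega$ joins $|u|=1$ to $|u|=2$. By Beurling's theorem, the part of $\partial\Omega$ inside $|u|<2$ has harmonic measure at least $1/5$. Since $F=m/2$ on that part,

$$\int F\,d\omega\ge\frac m{10}-\eta. \tag{5}$$

Let $\varphi$ map the unit disc conformally onto $\Omega$, with $\varphi(0)=0$. The functions $h_j=\log|1-w_j\varphi|$ are harmonic, vanish at $0$ and are at most $\log3$. Therefore

$$|1-w_j\varphi|^p-1\le ph_j+\tfrac32p^2h_j^2,$$

and $h_j$ has mean zero on each circle centered at $0$.

We claim that the mean of $h_j^2$ on such a circle is $O(|w_j|^2)$. If $|w_j|\le1/4$, then $|h_j|\le4|w_j|$. Otherwise, consider the univalent function $1/(1-w_j\varphi)$. It equals $1$ at $0$, and its derivative there has modulus at most $2$ by Schwarz's lemma. Prawitz's theorem bounds the means of $e^{-h_j/4}$, and $h_j^2=O(e^{-h_j/4})$ because $h_j\le\log3$. This proves the claim.

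We sum with weights $a_j$ and let the radius tend to one. Bounded convergence gives $\int F\,d\omega=O(p^2\sigma^2)$. Together with (5), this proves (4). □

### 3.3 Rounding algorithm

Lemmas 1 and 2 lead to the following procedure, starting from any solution $\mathbf S$.

1. Replace $\mathbf S$ by the solution of minimum $l_2$ norm if the latter has a lower cost.
2. While $W$ contains a real vector $w\ne0$, move to the best singular point in the direction $w$.
3. While the nullity $r$ exceeds $s$, take $w$ from Lemma 1. Evaluate $F$ on a grid that comes within $(p^2/I)^{1/p}$ of every point of $|u|\le2$.
   - If $F\le-p^2/r$ at some grid point, move to that point.
   - Otherwise, move to the best singular point.

*Proof of Theorem 1(a).* We have $\|\cdot\|_2^p\le\|\cdot\|_p^p\le J\|\cdot\|_2^p$. So after step 1 the cost is at most $J$ times the minimum.

Step 2 does not increase the cost. If the real vector $w$ has entries of both signs, $F$ is concave on the interval between the two singular points that surround $0$. Otherwise, moving to the nearest singular point does not increase any modulus. When step 2 ends, the vectors $S_j\mathbf A_j$, $j\in T$, are independent over $\mathbb R$. Hence $|T|\le2\operatorname{rank}\mathbf A_T$, and the nullity is at most $D=\min(I,J-I)$. If $s\ge D$, we are done.

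In step 3 we have $|F(u)-F(u')|\le|u-u'|^p$. So if no grid point is accepted, then $F\ge-2p^2/r$ on $|u|\le2$. By Lemma 2, the move to a singular point then multiplies the cost by at most $1+3C_1p^2/r$. This move lowers the nullity, which never increases. The total factor is thus at most

$$\prod_{r=s+1}^{D}\Big(1+\frac{3C_1p^2}r\Big)\le\Big(\frac{D+1}{s+1}\Big)^{6C_1p^2}\le R^{6C_1p^2}. \tag{6}$$

Each move to a grid point multiplies the cost by at most $1-p^2/I$. The cost cannot fall below the minimum, so there are $O(Ip^{-2}\log J)$ such moves. The grid has $O((I/p^2)^{2/p})$ points. The procedure therefore stops in polynomial time for fixed $p$, with at most $I+s$ nonzero entries. Applying it to a minimizer of (1) gives the bound on $\rho_p(I,s)$. □

In the case $J=I+1$ of [1], (6) shows that the singular solutions lose at most a factor $1+O(p^2)$, whatever the number of channels.

## 4 Mixtures with no good singular solution

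### 4.1 Polynomial expression

A *system* of size $(k,d)$, with $1\le d<k$, consists of:

- distinct nodes $t_1,\dots,t_k\in\mathbb C$;
- positive weights $a_j$ summing to one;
- a monic polynomial $Q$ of degree $d$ that vanishes at no node.

A monic polynomial $P$ of degree $d$ is *admissible* if all its zeros are nodes, multiple zeros being allowed. The *gap* of the system is

$$g=\min_{P\text{ admissible}}\ \sum_{j=1}^ka_j\left|\frac{P(t_j)}{Q(t_j)}\right|^p. \tag{7}$$

**Lemma 3.** *A system defines a problem (1) with $J=k$ and $I=k-d$, whose matrix is a Vandermonde matrix with rescaled columns. Every solution has at least $I$ nonzero entries, some solution has cost $1$, and every singular solution has cost at least $g$.*

*Proof.* Let $\Pi(z)=\prod_j(z-t_j)$ and

$$A_{ij}=\frac{Q(t_j)}{a_j^{1/p}\,\Pi'(t_j)}\,t_j^{\,i-1},\qquad\mathbf X=(0,\dots,0,1)^T.$$

For a polynomial $B$ of degree less than $k$, Lagrange interpolation shows that $\sum_jB(t_j)/\Pi'(t_j)$ is the coefficient of $z^{k-1}$ in $B$. Taking $B=z^{i-1}P$, we see that

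$$S_j=a_j^{1/p}P(t_j)/Q(t_j)$$

is a solution for every monic $P$ of degree $d$. These vectors form an affine space of dimension $d=J-I$, so there are no other solutions.

Each of them has at most $d$ zero entries, and $P$ is admissible when it has exactly $d$. The choice $P=Q$ has cost $1$. □

### 4.2 Composition of systems

Placing a small copy of one system at each node of another multiplies the gaps.

**Lemma 4.** *Suppose that a system of size $(k,d)$ with $k\ge2d+1$ has gap $g$. Let $I\ge k$, $m=\lfloor\log_kI\rfloor$ and $\delta>0$. Then some system with $I$ equations and at most $2I$ nodes has gap at least $g^m-\delta$.*

*Proof.* Consider a second system, whose data we mark with tildes. For small $\varepsilon>0$, we form the system of size $(k\tilde k,\ d+k\tilde d)$ with nodes $t_i+\varepsilon\tilde t_j$, weights $a_i\tilde a_j$ and polynomial

$$Q_\varepsilon(z)=Q(z)\prod_{i=1}^k\varepsilon^{\tilde d}\,\tilde Q\Big(\frac{z-t_i}\varepsilon\Big).$$

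An admissible polynomial $P_\varepsilon$ is specified by a multiset of pairs $(i,j)$, and there are finitely many such multisets. Fix one. Suppose that $\tilde d+\nu_i$ of its pairs have first index $i$, so that $\sum_i\nu_i=d$. Let $\tilde P_i$ be the monic polynomial whose zeros are the corresponding nodes $\tilde t_j$. As $\varepsilon\to0$,

$$\frac{P_\varepsilon}{Q_\varepsilon}(t_i+\varepsilon\tilde t_j)=\varepsilon^{\nu_i}\,\frac{\tilde P_i(\tilde t_j)}{\tilde Q(\tilde t_j)}\left(\frac{\prod_{l\ne i}(t_i-t_l)^{\nu_l}}{Q(t_i)}+o(1)\right). \tag{8}$$

If some $\nu_i$ is negative, then $\tilde P_i$ is nonzero at some node, and the cost tends to infinity.

Otherwise, $P=\prod_i(z-t_i)^{\nu_i}$ is admissible for the first system. An index with $\nu_i=0$ contributes at least $a_i|P(t_i)/Q(t_i)|^p\,\tilde g$ to the limit of the cost, and $P$ vanishes at the other nodes $t_i$. Hence the lower limit of the new gap is at least $g\tilde g$.

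By induction, for any $\delta'>0$ we obtain a system with $k^m$ nodes, degree $d(k^m-1)/(k-1)\le k^m/2$ and gap at least $g^m-\delta'$. It has fewer than $I$ equations.

Finally, replacing a node by two nearby nodes of half the weight adds one equation. It changes the gap arbitrarily little, because multiple zeros are allowed in (7). We repeat this until there are $I$ equations. □

*Example 1.* Take the $k$-th roots of unity with equal weights and $Q(z)=z$. This is the regular polygon considered in [1]. Its gap is

$$g=\frac1k\sum_{j=1}^{k-1}|1-e^{2i\pi j/k}|^p. \tag{9}$$

For $p=1$ and $k=4$, we get $g=(1+\sqrt2)/2>4^{0.135}$. Lemmas 3 and 4 then give $\rho_1(I,0)\ge(I/4)^{0.135}$ for $I\ge4$.

For small $p$, a polygon needs $k$ of order at least $p^{-2}$ to have $g>1$, and then $g=1+O(p^2)$. The resulting exponent is only of order $p^2/\log(1/p)$. To remove the logarithm, we need a system that gains a multiple of $p^2$ each time its size is multiplied by a constant.

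### 4.3 A nested champagne set

We surround each zero of $Q$ by rings of small discs and repeat the pattern inside these discs. Domains obtained by removing such discs are known as champagne domains [10,11], and we borrow from that literature the use of successive rings that each stop a fixed fraction of Brownian paths. The fact that a polynomial has an integer number of zeros in each piece of a Cantor set also underlies known examples of unbounded Widom factors [12]. Those examples compare the unrestricted minimum with the capacity, whereas we compare a restricted minimum with the unrestricted one.

Let $M$ be a large integer, which will be an absolute constant. In this subsection, $o(1)$ refers to $M\to\infty$ and is uniform in all other parameters. For $l\ge0$, let $\Gamma_l$ be the circle $\log|z|=2^{-l}-1$. For $l\ge1$, put

$$K_l=(2M)^l,\qquad r_l=\exp(-M^l),\qquad\kappa_l=\exp\big(\tfrac32\,2^{-l}-1\big).$$

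*Ring $l$* consists of the $K_l$ closed discs of radius $r_l$ centered at the points $\kappa_le^{2i\pi j/K_l}$. It lies between $\Gamma_{l-1}$ and $\Gamma_l$. For large $M$, the concentric discs of radii $2r_l^{1/4}$, over all rings, are pairwise disjoint. They avoid the circles $\Gamma_j$ and lie in $1/e<|z|<0.79$.

Fix $n\ge1$. We build a finite tree of discs as follows.

- The root is the closed unit disc, and it has level $0$.
- A disc $v$ of level $\lambda(v)<n$ is *active*. In the affine coordinate in which $v$ is the unit disc, its children are the discs of the rings $l=1,\dots,n-\lambda(v)$. A child in ring $l$ has level $\lambda(v)+l$.
- Every disc, active or not, has a *core*, which is the concentric closed disc of radius $e$ times smaller.

Let $E$ be the union of the cores, which are pairwise disjoint. Let $Q$ be the monic polynomial with a simple zero at the center of each active disc, and let $d$ be its degree.

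There are $2^{j-1}(2M)^j$ discs of level $j\ge1$, and $M^l+M^{l'}\le M^{l+l'}$. Hence

$$d\le\#\{\text{discs}\}\le(4M)^n,\qquad\text{every disc has radius at least }e^{-M^n}. \tag{10}$$

Let $\Omega$ now be the complement of $E$ in the Riemann sphere. Let $\omega$ be its harmonic measure at infinity, and let $G(z)=\int\log|z-\zeta|\,d\omega(\zeta)+\text{const}$ be its Green function with pole at infinity [13].

For an active disc $v$, we define the following annuli in the coordinate of $v$:

$$U_v=\{1<|z|<2\},\qquad U_{v,i}=\{r_l^{1/2}<|z-z_i|<r_l^{1/4}\}.$$

Here $i$ runs over the children of $v$, and child $i$ has center $z_i$ and lies in ring $l$. All these annuli, over all $v$, are pairwise disjoint and contained in $\Omega$. We write $Z_v=U_v\cup\bigcup_iU_{v,i}$.

**Lemma 5.** *For large $M$, the following hold with an absolute constant $c_1>0$.*

*(i) $\sum_{v\text{ active}}\omega(v)\ge n/400$.*

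*(ii) For every active $v$, we have $G\ge c_1\omega(v)$ on $U_v$, and $G\ge c_140^{-l}\omega(v)$ on $U_{v,i}$ when child $i$ lies in ring $l$.*

*Proof.* Fix an active disc $v$ and one of its rings $l$. In the coordinate of $v$, put

$$y=2^l\log\frac{|z|}{\kappa_l},\qquad b=M^{-l}\log\big|1-(z/\kappa_l)^{K_l}\big|.$$

Both functions are harmonic away from $0$ and the centers of ring $l$. The circles $\Gamma_{l-1}$ and $\Gamma_l$ are $y=1/2$ and $y=-1/2$. Ring $l+1$, if present, lies at $y=-3/4+o(1)$.

Since $|z/\kappa_l|^{K_l}=\exp(M^ly)$, we have

$$b=\max(y,0)+o(1)\qquad\text{for }|y|\ge1/2. \tag{11}$$

Near a center $z_i$ of ring $l$, a first order expansion gives

$$b=M^{-l}\log|z-z_i|+o(1),\quad y=o(1)\qquad\text{for }r_l/e\le|z-z_i|\le r_l^{1/4}. \tag{12}$$

(i) Consider the layer $-1/2<y<1$ with the cores of ring $l$ removed. By (11) and (12), the harmonic function $\frac14+\frac23y-b$ takes the following values:

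- $-\frac1{12}+o(1)$ on both edges of the layer;
- $\frac54+o(1)$ on the boundaries of these cores;
- $\frac1{12}+o(1)$ on $\Gamma_{l-1}$.

So Brownian motion started on $\Gamma_{l-1}$ hits one of these cores before leaving the layer with probability at least $1/20$.

Now start Brownian motion uniformly on a large circle and stop it on $E$, so that its endpoint has law $\omega$. Let $\pi_l$ be the probability that it reaches the circle $\Gamma_l$ of $v$. The strong Markov property gives $\pi_l\le\frac{19}{20}\pi_{l-1}$. For $l=1$ the layer lies in $|z|<2$, where every point of $E$ belongs to $v$. Hence $\omega(v)\ge\pi_0/20$.

For $\zeta\in E$, let $N_v(\zeta)$ be the number of circles among $\Gamma_0,\dots,\Gamma_{n-\lambda(v)-1}$ of $v$ that enclose $\zeta$. Then

$$\int N_v\,d\omega\le\sum_{l=0}^{n-\lambda(v)-1}\pi_l\le20\pi_0\le400\,\omega(v).$$

The number $N_v(\zeta)$ equals $l$ if $\zeta$ is in a child of ring $l$. It equals $n-\lambda(v)$ if $\zeta$ is in the core of $v$, and $0$ if $\zeta\notin v$. Thus $\sum_vN_v(\zeta)=n$ for every $\zeta\in E$. Integrating proves (i).

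(ii) The function $G$ is positive and harmonic on $0.79<|z|<4$. Its circular means there have the form $\omega(v)\log|z|+\text{const}$. Its mean on $|z|=1$ is therefore at least $\omega(v)\log(5/4)$. Harnack's inequality gives $G\ge c_1\omega(v)$ on $1\le|z|\le2$, which contains $\Gamma_0$.

Next consider the layer $-5/8<y<1/2$ with the discs of ring $l$ removed. It is contained in $\Omega$. By (11) and (12), the harmonic function $\beta=\frac9{16}+y+b$ is:

- negative on $y=-5/8$ and on the boundaries of these discs;
- less than $2$ on $\Gamma_{l-1}$;
- at least $\frac1{16}-o(1)$ on $\Gamma_l$ and on the annuli $U_{v,i}$ of ring $l$.

The maximum principle gives $G\ge\frac12\beta\min_{\Gamma_{l-1}}G$ in this domain. So $G\ge\frac1{40}\min_{\Gamma_{l-1}}G$ on $\Gamma_l$ and on these annuli. Induction on $l$ proves (ii). □

The next lemma shows that a polynomial with its zeros on $\partial E$ differs appreciably from $Q$ around every active disc, however the zeros are distributed. Area measure is denoted by $dA$.

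**Lemma 6.** *Let $P$ be monic of degree $d$ with all its zeros on $\partial E$. Put $x=P/Q$ and $f=x'/x$. For large $M$ and every active disc $v$,*

$$\int_{Z_v}G\,|f|^2\,dA\ge\tfrac14c_1\,\omega(v). \tag{13}$$

*Proof.* The measure $|x'/x|^2dA$ is invariant under affine changes of coordinate, so we work in the coordinate of $v$. Suppose that (13) fails. Then Lemma 5(ii) gives

$$\int_{U_v}|f|^2dA<\frac14,\qquad\int_{U_{v,i}}|f|^2dA<\frac{40^l}4.$$

Let $\nu_0$ and $\mu_0$ be the coefficients of $z^{-1}$ and $z^{-2}$ in the Laurent series of $f$ on $U_v$. Let $\nu_i$ and $\mu_i$ be those of $(z-z_i)^{-1}$ and $(z-z_i)^{-2}$ on $U_{v,i}$. The numbers $\nu_0$ and $\nu_i$ are integers, by the argument principle. Parseval's identity gives

$$\int_{U_v}|f|^2dA\ge2\pi\log2\;\nu_0^2+\frac{3\pi}4|\mu_0|^2,\qquad\int_{U_{v,i}}|f|^2dA\ge M^l\nu_i^2+\frac{|\mu_i|^2}{r_l}.$$

For $M\ge40$, it follows that $\nu_0$ and all the $\nu_i$ vanish, that $|\mu_0|<1/3$, and that

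$$\sum_i|\mu_i|\le\sum_{l\ge1}K_l\,(40^lr_l)^{1/2}=o(1).$$

Inside $v$ and outside its children, $x$ has a simple pole at $0$ and some zeros $\zeta_1,\dots,\zeta_q$ on $|z|=1/e$, counted with multiplicity. It has no other zeros or poles there. The residue theorem, applied to $f$ and to $zf$, gives

$$\nu_0=\sum_i\nu_i+q-1,\qquad\mu_0=\sum_i(\mu_i+z_i\nu_i)+\sum_{j=1}^q\zeta_j.$$

The first identity forces $q=1$. The second then gives $|\mu_0|\ge1/e-o(1)>1/3$, which is a contradiction. □

From now on, $M$ is fixed so that Lemmas 5 and 6 hold.

### 4.4 A system with a large gap

**Lemma 7.** *There are absolute constants $c_0,C_0>0$ such that, for every $0<p\le1$, some system of size $(k,d)$ and gap $g$ satisfies*

$$2d+1\le k\le(2/p)^{C_0},\qquad g\ge k^{c_0p^2}.$$

*Proof.* Assume first that $p\le p_0$, for a small absolute constant $p_0$. Let $n$ be the largest integer with $4(4M^2)^n\le1/p$, so that $n$ has the order $\log(1/p)$. Take $E$ and $Q$ from Section 4.3, and let $P$, $x$ and $f$ be as in Lemma 6.

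*Bounds on $x$.* By (10), the distance from a point of any $Z_v$ to a point of $E$ lies between $e^{-M^n-2}$ and $3$. The same is true of the distance from a point of $\partial E$ to a zero of $Q$. The logarithm of such a distance is at most $2M^n$ in absolute value. Since $4dM^n\le1/p$, we obtain

$$|x|^p\ge1/e\ \text{ on every }Z_v,\qquad|x|^p\le e\ \text{ on }\partial E. \tag{14}$$

*The continuous cost.* The function $x$ is holomorphic and has no zero in $\Omega$. It is continuous up to the boundary, and $x(\infty)=1$. Moreover, $\Delta|x|^p=p^2|x|^p|f|^2$. The Poisson–Jensen formula [13], together with (14) and Lemmas 6 and 5(i), gives

$$\int|x|^p\,d\omega=1+\frac{p^2}{2\pi}\int_\Omega G\,|x|^p|f|^2\,dA\ \ge\ 1+c_2\,np^2, \tag{15}$$

where $c_2=c_1/(3200\pi e)$.

*Discretization.* The measure $\omega$ has no atoms and gives positive mass to each circle of $\partial E$. Divide each circle into $N=\lceil6d/p^2\rceil$ arcs of equal measure. Choose one node inside each arc, and take the measure of the arc as its weight. Together with $Q$, this defines a system, which does not depend on $P$. Its admissible polynomials have their zeros on $\partial E$.

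On each circle, $|P|^2-\tau|Q|^2$ is a trigonometric polynomial of degree at most $d$ for every real $\tau$. So either $|x|^p$ is constant on the circle, or it takes each value at most $2d$ times. By (14), its total variation on the circle is at most $2ed$. The sum in (7) therefore differs from the integral in (15) by at most $2ed/N\le p^2$. Hence

$$g\ge1+(c_2n-1)p^2.$$

By (10), both $d$ and the number of circles are at most $1/p$. So $6d\le k\le7p^{-4}$. Since $n$ has the order $\log(1/p)$, we get $\log g\ge c_0p^2\log k$ if $p_0$ and $c_0$ are small enough.

*The remaining values of $p$.* As $k\to\infty$, the gap (9) converges to the mean of $|1-e^{i\theta}|^p$, uniformly for $p_0\le p\le1$. This mean is continuous in $p$. It exceeds $1$ by Jensen's inequality, because $\log|1-e^{i\theta}|$ is nonconstant and has mean zero. So a single polygon with $k\ge3$ has a gap bounded below by a constant larger than $1$ on this range. We adjust $c_0$ and $C_0$ accordingly. □

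### 4.5 Proof of the lower bound

*Proof of Theorem 1(b).* Take the system of Lemma 7. If $C$ is large enough, the assumption $R\ge(2/p)^C$ implies $R\ge2(k+1)$.

Let $I'\ge k$ and $m=\lfloor\log_kI'\rfloor$. Then $k^{2m}\ge k^{m+1}\ge I'+1$. Since $g>1$, Lemmas 3 and 4 provide a Vandermonde problem with $I'$ equations and at most $2I'$ unknowns, in which the ratio (2) for $s=0$ is at least

$$g^{m/2}\ge(I'+1)^{c_0p^2/4}. \tag{16}$$

For general $s$, write $I$ as a sum of $2s+1$ integers $I'$, each at least $\lfloor I/(2s+1)\rfloor$. They satisfy $I'+1\ge R/2$, and hence $I'\ge k$. Form the block-diagonal problem with one block (16) for each of them. Rescale the right-hand sides so that every block has minimum cost $1$. A singular solution of a block then has cost at least $\gamma=(R/2)^{c_0p^2/4}$.

By Lemma 3, a solution of a block has at least as many nonzero entries as the block has equations. So a solution with at most $I+s$ nonzero entries is singular in at least $s+1$ blocks. Since $\gamma\ge1$ and $R\ge4$,

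$$\rho_p(I,s)\ge\frac{(s+1)\gamma+s}{2s+1}\ge\sqrt\gamma\ge R^{c_0p^2/16}.$$

We take $c=c_0/16$.

Finally, let $s=0$ and consider the problem (16) with $I'=I$. Its ratio is strictly larger than $R^{cp^2}$. All the $I\times I$ minors of its matrix are nonzero, so the singular solutions $\mathbf A_T^{-1}\mathbf X$, $|T|=I$, depend continuously on $(\mathbf A,\mathbf X)$ nearby. The minimum in (1) is upper semicontinuous, because a fixed minimizer remains a solution after a small correction. The inequality therefore persists on a neighborhood. □

## 5 Conclusion

We studied the loss incurred by restricting complex $l_p$ norm minimization to solutions with at most $I+s$ nonzero entries, for $0<p\le1$ and any number of sources. With $R=(I+1)/(s+1)$, the worst-case loss is $R^{\Theta(p^2)}$ once $R$ exceeds a fixed power of $2/p$. The singular solutions can thus be polynomially far from optimal for every such $p$, and a rounding algorithm achieves the optimal order of the exponent.

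These are worst-case results on the value of the criterion, and they do not describe the separation quality on typical signals. The exact exponent remains unknown, even for $p=1$. The lower bound also relies on complex mixing matrices. For real $\mathbf A$ and complex $\mathbf X$, as in instantaneous mixtures, the upper bound applies, but we do not know whether the loss is bounded.
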